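# Faithful Editing with Diffusion Models: The Optimal Preservation Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

An editor should output a sample of the target distribution while changing the source as little as possible. Optimal transport gives the smallest possible change, but an editor sees the two distributions only through pretrained models. We determine what this restriction costs. For arbitrary distributions on $[-1,1]^d$, the best editor that makes $B$ calls to models of error $1/B$ changes the source by $\Theta(\sqrt{d/\log B})$ times the Wasserstein distance in the worst case. This holds for every budget from quadratic to exponential in $d$. The lower bound persists when the models are accurate at every input and the ideal edit touches only $O(\log B)$ known coordinates. If one-way functions exist, even full access to the models does not allow a factor $d^{1/2-\gamma}$ in polynomial time. We also give a one-pass, inversion-free editor with factor $O(\sqrt d)$. It chooses its start time from the source and maps the source sampler exactly onto the target sampler.

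## 1. Introduction

Training-free editors use one pretrained model under a source prompt and a target prompt. They are judged on whether the output fits the target and on how much of the source survives.

Jiang et al. [1] study this trade-off through the start time and the noise shared by the two samplers. They prove that shared noise yields the target law as the start approaches pure noise, and that late starts make structural edits less likely in a mixture model. They also point out that independent noise yields the same law, so their guarantee does not imply preservation. This leaves a basic question:

*If an editor must match the target distribution, how close to the smallest possible change can it stay?*

We answer it up to a constant, with no assumption on the distributions beyond bounded support. The optimal factor is $\Theta(\sqrt{d/\log B})$ for a budget of $B$ calls (Theorem 1).

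For the lower bound, we construct edits that need to change only a small region, yet force every efficient editor to alter much of the background. This holds unconditionally for editors that call the models (Theorem 2). Under a standard cryptographic assumption, a slightly weaker bound holds for editors that inspect or retrain them (Theorem 3).

For the upper bound, we first let the likelihood ratio along the source path choose the start time. This gives an explicit editor within $O(\sqrt{\log d})$ of the best factor for polynomial budgets (Theorem 4). A local matching algorithm over candidate edits removes the remaining gap (Theorem 5).

## 2. Related Work

SDEdit [2] restarts sampling from a fixed noise level, and FlowEdit [3] integrates an averaged velocity difference. CycleDiffusion [4] and Sync-SDE [5] share noise between two samplers. Sync-SDE justifies this as a greedy choice and leaves optimal coupling to future work. Alberts et al. [6] show that the shared-noise distance is topologically equivalent to $W_2$ on compact sets. Chewi et al. [7] prove near-Lipschitz stability of the flow map behind inversion when one distribution is regular. None of these results gives an approximation factor for arbitrary pairs.

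Beigi et al. [8] ask how well one can transport a sample in time polynomial in the dimension, and give algorithms for product sources. Multiscale approximations of transport with dimension-dependent factors are known when the distributions are given explicitly [9, 10].

The closest lower bound is that of Gupta et al. [11], who show that diffusion posterior sampling is cryptographically hard. We borrow their idea of pairing a seed that is readable at low noise with a function value that is hidden at high noise. They store the value in a fine phase, which a small perturbation can rewrite. We store it in cosets of a code, as in wiretap coding [12], so that rewriting it costs $\Omega(\sqrt d)$. Our models are also accurate at every input.

Maximal agreement couplings exist for general processes [13, 14], and related rules appear in speculative decoding and sampling [15, 16]. Our first editor is such a coupling, constructed from a given source path with shared noise. Its correction resembles dynamic negative guidance [17]. Our second editor uses the local matching algorithm of Yoshida, Yamamoto and Ito [18], truncated as in [19].

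## 3. Preliminaries

**Models.** Let $p$ and $q$ be the source and target laws on $[-1,1]^d$. We write noisy states as $Y=X+\sigma g$ with $g\sim\mathcal N(0,I)$. This is the flow-matching state at time $t$ divided by $1-t$, with $\sigma=t/(1-t)$.

The exact clean estimate is $m_p(y,\sigma)=\mathbb E[X\mid Y=y]$ for $X\sim p$. A model $\hat x$ of $p$ has *error* $\eta$ if
$$\mathbb E\|\hat x(Y,\sigma)-m_p(Y,\sigma)\|^2\le\eta^2\sigma^2\qquad\text{for all }\sigma>0.$$
It has *uniform error* $\eta$ if $\|\hat x(y,\sigma)-m_p(y,\sigma)\|\le\eta\sigma$ for all $y$ and $\sigma$. Our editors need only the first condition. Our hard instances satisfy the second.

**Editors.** An editor is a randomized algorithm that receives $X^{\rm src}\sim p$, calls models $\hat x^{\rm src}$ of $p$ and $\hat x^{\rm tar}$ of $q$ at inputs of its choice, and returns $X^{\rm tar}$. It is *$\varepsilon$-faithful* if $X^{\rm tar}$ can be coupled with some $X'\sim q$ so that
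$$\Pr[\|X^{\rm tar}-X'\|>\varepsilon]\le\varepsilon.$$
The Wasserstein distance $W_1(p,q)$ is the smallest mean change of any coupling of $p$ and $q$. Similarly, $W_\infty(p,q)$ is the smallest maximal change.

**Forward path and posterior step.** For an accuracy $0<\alpha\le1/4$, set
$$L=\log\frac{d^2}{\alpha^5},\quad \beta=\frac{\alpha^2}{3dL},\quad K=\Big\lceil\frac{L}{\log(1+\beta)}\Big\rceil,\quad \sigma_k^2=\frac{d}{\alpha^2(1+\beta)^k}.$$
Then $K\le 2L/\beta=6dL^2/\alpha^2$ and $\sigma_K^2\le\alpha^3/d$. The *forward path* of $X$ is
$$Y_K=X+\sigma_Kg_K,\qquad Y_k=Y_{k+1}+(\sigma_k^2-\sigma_{k+1}^2)^{1/2}g_k,$$
with independent standard Gaussians $g_k$. Let $P$ and $Q$ be its laws for $X\sim p$ and $X\sim q$.

The sampler for $c\in\{{\rm src},{\rm tar}\}$ draws $Y_0\sim\mathcal N(0,\sigma_0^2I)$ and then $Y_{k+1}\sim\mathcal N(\mu_k^c(Y_k),\varsigma_k^2I)$, where
$$\mu_k^c(y)=\frac{y+\beta\,\hat x^c(y,\sigma_k)}{1+\beta},\qquad \varsigma_k=\frac{\sqrt\beta\,\sigma_k}{1+\beta}.$$
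This is the posterior step of [1] in our coordinates. Let $\hat P$ and $\hat Q$ be the path laws of the two samplers. The subscript $\le k$ restricts a law to $(Y_0,\dots,Y_k)$.

**Lemma 1 (Sampler accuracy).** *If both models have error at most $\alpha/\sqrt L$, then $\mathrm{TV}(P,\hat P)\le\alpha$ and $\mathrm{TV}(Q,\hat Q)\le\alpha$.*

Bounds of this kind are standard [20, 21]. Supp. A gives a short proof.

## 4. Analyzing the Editing–Preservation Trade-off

> **Question:** How much unnecessary change must a faithful editor make?

Suppose the editor is told a number $\rho\ge W_1(p,q)$. Let $A_\varepsilon(d,B)$ be the infimum of all $A$ for which one editor with at most $B$ calls has the following property. For all $p,q,\rho$ and all models of error $1/B$, it is $\varepsilon$-faithful and always satisfies
$$\|X^{\rm tar}-X^{\rm src}\|\le A\rho.$$

**Theorem 1 (Optimal preservation factor).** *There is a universal $c>0$, and for each $0<\varepsilon\le1/4$ a constant $C_\varepsilon$, such that whenever $C_\varepsilon d^2\le B\le e^{cd}$,*
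$$c\sqrt{\frac d{\log B}}\;\le\;A_\varepsilon(d,B)\;\le\;C_\varepsilon\sqrt{\frac d{\log B}}.$$
*The same bounds hold with $W_1$ replaced by any $W_s$, $1\le s\le\infty$.*

This follows from Theorems 2 and 5, as shown in Supp. E.

### 4.1 Editors That Call the Models

**Theorem 2 (A small edit can force a large change).** *Let $2\le d\le B\le2^{d/160}$ and $n=\lceil3\log_2B\rceil$. For every editor with at most $B$ calls, there are laws $p,q$, models of uniform error $B^{-3}$, and a set $G$ with $q(G)\ge1-B^{-2}$, such that:*

*(i) Some coupling of $p$ and $q$ changes only the first $20n$ coordinates. In particular, $W_\infty(p,q)\le9\sqrt n$.*

*(ii) The editor's output satisfies*
$$\Pr\Big[\operatorname{dist}(X^{\rm tar},G)\le\tfrac12\ \text{ and }\ \|X^{\rm tar}-X^{\rm src}\|\le\tfrac{\sqrt d}{1000}-1\Big]\le3B^{-2}.$$

The editor may know the region and may use unlimited computation. Part (ii) rules out even producing one valid target image near the source.

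**How the instance works.** A small *subject* encodes a seed, and the *background* encodes a label. In the target, the label is a secret permutation of the seed. To keep the background, the editor must invert this permutation.

At low noise, a model call reveals only the label of the seed nearest to its input. At high noise, the label is invisible. Backgrounds with different labels nevertheless differ in a constant fraction of their coordinates. Rare extra components in the distribution make both statements about model calls valid at every input, however atypical.

### 4.2 Editors That Inspect the Models

Editors such as [1] also read attention maps and internal features. The next result covers any efficient use of the models, including further training. A quantity is *negligible* if it decays faster than every inverse power of $d$.

**Theorem 3 (Full access does not improve the exponent).** *Assume one-way functions exist, and fix $\gamma>0$. For infinitely many $d$ there is an efficiently samplable distribution over instances $(p,q,\hat x^{\rm src},\hat x^{\rm tar},G)$ with the following properties.*

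*(i) The laws can be sampled, and the models evaluated, in polynomial time. The uniform errors of the models and $1-q(G)$ are negligible.*

*(ii) For every polynomial-time editor that receives the complete description of the instance,*
$$\Pr\Big[\operatorname{dist}(X^{\rm tar},G)\le\tfrac12\ \text{ and }\ \|X^{\rm tar}-X^{\rm src}\|\le d^{1/2-\gamma}\,W_1(p,q)\Big]$$
*is negligible. The probability includes the choice of instance.*

Theorems 2 and 3 are proved in Supp. B.

> **Takeaways:**
> - With polynomially many calls, the best worst-case factor is of order $\sqrt{d/\log d}$.
> - A correct mask does not by itself make background preservation possible.
> - Assuming one-way functions, internal features and retraining cannot improve the exponent $1/2$.

## 5. Editors That Attain the Bound

### 5.1 Adaptive Start Time

**Likelihood ratio.** For any path $y$, define
$$\xi_k=\frac{y_{k+1}-\mu_k^{\rm src}(y_k)}{\varsigma_k},\qquad \psi_k=\frac{\mu^{\rm tar}_k(y_k)-\mu_k^{\rm src}(y_k)}{\varsigma_k}.$$
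The ratio $h_k=d\hat Q_{\le k}/d\hat P_{\le k}$ costs two calls per step, because
$$h_0=1,\qquad h_{k+1}=h_k\exp\big(\langle\psi_k,\xi_k\rangle-\|\psi_k\|^2/2\big).$$

**Tilted noise.** Fix $y_{\le k}$ and regard $h_{k+1}$ as a function of $\xi_k$. With $\mathcal N$ the standard Gaussian law, set
$$c_k^\pm=\int\big(\pm(h_{k+1}-1)\big)_+\,d\mathcal N,\qquad d\nu_k^\pm=\frac{\big(\pm(h_{k+1}-1)\big)_+}{c_k^\pm}\,d\mathcal N.$$
Each $\nu_k^\pm$ is defined when $c_k^\pm>0$, and it differs from $\mathcal N$ only along $\psi_k$.

Let $T_k^\pm$ carry $\mathcal N$ to $\nu_k^\pm$ by the increasing quantile map along $\psi_k$, leaving orthogonal directions fixed. If $\psi_k=0$, it is the identity. These objects require only one-dimensional Gaussian integrals.

**Algorithm 1.**

1. Draw the forward path $Y$ of $X^{\rm src}$. Compute $\xi_k$, $\psi_k$ and $h_k$ along it.
2. With probability $\min(1,h_K)$, set $S=K$. Otherwise scan $k=K-1,\dots,0$, and stop at $S=k$ with probability $1-(1-h_k)_+/c_k^-$.
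3. Set $Y'_{\le S}=Y_{\le S}$.
4. For $k=S,\dots,K-1$, set
$$Y'_{k+1}=\mu_k^{\rm src}(Y'_k)+\varsigma_k\,T_k^+\big((T_k^-)^{-1}\xi_k\big),$$
where $T_k^-$ is computed from $Y_{\le k}$ and $T_k^+$ from $Y'_{\le k}$.
5. Return $X^{\rm tar}=X^{\rm src}+Y'_K-Y_K$.

The scan always stops, since $h_0=1$. The algorithm makes at most $4K$ calls.

Informally, it adds noise until the noised target density $q_\sigma$ reaches the noised source density $p_\sigma$. It then denoises with the score of $q_\sigma-p_\sigma$, which is guidance away from the source prompt with weight $1/(h-1)$. The proofs do not use this description.

**Theorem 4 (One-pass editing).**

*(i) For arbitrary models, if $Y\sim\hat P$, then $Y'\sim\hat Q$ exactly. Moreover, $\Pr[S<k]=\mathrm{TV}(\hat P_{\le k},\hat Q_{\le k})$ for every $k$, so no coupling of the two samplers keeps their paths together longer.*

*(ii) If $X^{\rm src}\sim p$ and both models have error at most $\alpha/\sqrt L$, then the editor is $4\alpha$-faithful. For every $r>0$,*
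$$\Pr\big[\|X^{\rm tar}-X^{\rm src}\|>r\big]\le2\Big(\sqrt d+\sqrt{2\log(1/\alpha)}\Big)\frac{W_1(p,q)}r+7\alpha.$$

*(iii) Suppose that for some subspace $V$, the $V^\perp$ components of both models equal one function of $(y_{V^\perp},\sigma)$. Then $X^{\rm tar}-X^{\rm src}\in V$, and the bound in (ii) holds with $\dim V$ in place of $d$.*

The editor is told neither $W_1(p,q)$ nor $V$. In particular, with exact models it preserves a common independent background exactly, without a mask. The proof is in Supp. C.

### 5.2 Local Matching

To gain the last factor $\sqrt{\log B}$, we lower the noise level to about $\rho/\sqrt{\log B}$. The two noised laws may then overlap in only a $B^{-\Theta(1)}$ fraction of their mass. Repeated noising still finds nearby candidate edits, but returning an arbitrary candidate would bias the output.

We therefore treat candidate edits as edges between source and target images, and return the partner of the source in a nearly perfect matching. Only a small part of this graph is ever generated.

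**Theorem 5 (Editing by local matching).** *For $0<\varepsilon\le1/4$ and $C_\varepsilon d^2\le B\le e^d$, we have $A_\varepsilon(d,B)\le C_\varepsilon\sqrt{d/\log B}$.*

The editor and its analysis are in Supp. D.

## 6. Conclusion and limitations

The worst-case cost of editing through pretrained models is a factor $\Theta(\sqrt{d/\log B})$ over optimal transport. For polynomial budgets, a start time chosen from the source nearly attains it in one pass.

These are worst-case results for Euclidean change, and the hard instances are synthetic. They show that stronger preservation guarantees must use additional structure, such as that in Theorem 4(iii). Theorem 2 allows a small uniform model error and does not cover oracles with infinite precision. We have not optimized the dependence on $\varepsilon$ or evaluated the editors on images.

---

# Supplementary Material

## A. Proof of Lemma 1

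Let $M_k=\mathbb E\|X-m_p(Y_k,\sigma_k)\|^2\le d\sigma_k^2$. Under $P$, the path is Markov, and
$$Y_{k+1}\mid(Y_k,X)\sim\mathcal N\Big(\frac{Y_k+\beta X}{1+\beta},\,\varsigma_k^2I\Big).$$
The expected KL divergence of this Gaussian from the sampler's step is at most $\frac\beta2(M_k/\sigma_k^2+\eta^2)$. By the chain rule, it equals
$$I(X;Y_{k+1}\mid Y_k)+\mathbb E\,\mathrm{KL}\big(P(\cdot\mid Y_k)\,\|\,\hat P(\cdot\mid Y_k)\big).$$

The derivative of $I(X;X+\sigma g)$ in $\sigma^{-2}$ is half the minimum mean squared error [22], and that error is monotone. The information term is therefore at least $\beta M_{k+1}/(2\sigma_k^2)$.

The initial divergence is at most $d/(2\sigma_0^2)=\alpha^2/2$. Summing over the steps, and then by parts, gives
$$\mathrm{KL}(P\|\hat P)\le\frac{\alpha^2}2+\frac\beta2\sum_{k<K}\frac{M_k-M_{k+1}}{\sigma_k^2}+\frac{K\beta\eta^2}2\le\frac{\alpha^2}2+\frac{\beta d}2(1+K\beta)+L\eta^2\le2\alpha^2.$$
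Pinsker's inequality gives the claim for $P$. The proof for $Q$ is identical. ∎

**From terminal states to outputs.** Markov's inequality gives $\Pr[\sigma_K\|g\|>\alpha]\le\alpha$. We apply this once to the source and once to the target. If a random vector $Z$ is within total variation $\theta$ of the terminal state of $Q$, it follows that
$$X^{\rm src}+Z-Y_K\ \text{ is }(\theta+2\alpha)\text{-faithful}.\tag{1}$$

## B. Proofs for Section 4

### B.1 The construction

Let $n\ge2$, $n'\le n$ and $d\le2^n$. The construction uses three ingredients:

- A map $\mathrm{Enc}:\{0,1\}^n\to\{\pm1\}^{d_0}$ whose values on distinct inputs have Hamming distance at least $n$.
- A linear code $C\subset\mathbb F_2^k$ with $k\le20n$ and
$$\sum_{w\in C^\perp\setminus\{0\}}16^{-|w|}\le2^{1-8n}.\tag{2}$$
- Shifts $t_1(z),\dots,t_m(z)\in\mathbb F_2^k$ for each label $z\in\{0,1\}^{n'}$, where $d_0+mk\le d$.

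Put $a=2^{-8}$ and $b=2^{-4}$. For $f:\{0,1\}^n\to\{0,1\}^{n'}$, define a law $p_f$ in two stages.

**Subject and label.** In the *regular* branch, of probability $1-2^{-n}$, draw a uniform seed $s$. The subject is $\mathrm{Enc}(s)$ and the label is $z=f(s)$. In the *rare* branch, draw $s,s',z$ independently and uniformly. The subject is then $(\mathrm{Enc}(s)+\mathrm{Enc}(s'))/2$.

**Background.** Given $z$, draw $m$ independent blocks. With probability $1-2^{-n}$, block $j$ is regular and equals $a(-1)^x$ for a uniform $x\in C+t_j(z)$. Otherwise it is uniform on $\{\pm b\}^k$.

The sample consists of the subject, the blocks, and zeros in any remaining coordinates. Let $G_f$ be the set of points produced when all branches are regular. Then $p_f(G_f)\ge1-d2^{-n}$.

**Lemma 2 (One call reveals one value).** *The law $p_f$ has a model of uniform error $2^{-n}$ whose value at $(y,\sigma)$ depends on $f$ only through $f(s_*)$. Here $s_*$ is the seed whose encoding is nearest to the subject part of $y$, with ties broken by a fixed rule.*

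*Proof. Low noise, $\sigma\le1/4$.* Let $\Omega$ be the event that the subject is regular with seed $s\ne s_*$. Define the model as the posterior mean conditioned on $\Omega^c$. It depends only on $f(s_*)$.

For each $s\ne s_*$, compare two events:

- the regular branch with seed $s$, of prior probability at most $2^{-n}$;
- the rare branch with pair $(s,s_*)$ and label $f(s)$, of prior probability at least $2^{-4n}$.

They have the same background law. Let $y^\circ$ be the subject part of $y$. The parallelogram identity and the choice of $s_*$ give
$$\Big\|y^\circ-\frac{\mathrm{Enc}(s)+\mathrm{Enc}(s_*)}2\Big\|^2\le\|y^\circ-\mathrm{Enc}(s)\|^2-n.$$
The posterior ratio of the first event to the second is thus at most $2^{3n}e^{-n/(2\sigma^2)}$. The second events are disjoint for different $s$, so the same quantity bounds $\Pr[\Omega\mid y]$.

The model's error is therefore at most
$$2\sqrt d\;2^{3n}e^{-n/(2\sigma^2)}\le2^{-n}\sigma.$$
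Here we used $2\sqrt d\le2^n$ and $e^{-n/(4\sigma^2)}\le\min(2^{-5n},\sigma)$.

*High noise, $\sigma>1/4$.* Replace every coset by all of $\mathbb F_2^k$. The resulting law does not depend on $f$. Use its exact clean estimate as the model.

For one block with observed part $y^{(j)}$, put $\theta=y^{(j)}/\sigma^2$ and
$$\mathcal L_z(\theta)=\mathbb E\big[e^{\langle\theta,x\rangle-\|x\|^2/(2\sigma^2)}\mid z\big],$$
where $x$ is the clean block. Let $\bar{\mathcal L}$ be the same quantity after the replacement. Fourier expansion of the coset shows that $R=\mathcal L_z-\bar{\mathcal L}$ equals
$$(1-2^{-n})e^{-ka^2/(2\sigma^2)}\sum_{w\in C^\perp\setminus\{0\}}(-1)^{\langle w,t_j(z)\rangle}\prod_{i:w_i=1}\sinh(a\theta_i)\prod_{i:w_i=0}\cosh(a\theta_i).$$

Each $\sinh$ factor, and its derivative, is at most $\cosh(b\theta_i)/16$ in absolute value. Each $\cosh$ factor, and its derivative, is at most $\cosh(b\theta_i)$ in absolute value. The rare part of the block gives
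$$\bar{\mathcal L}\ge2^{-n}e^{-k/32}\prod_i\cosh(b\theta_i)\ge2^{-2n}\prod_i\cosh(b\theta_i).$$
By (2), for every $\theta$ we obtain
$$|R|\le\tau\bar{\mathcal L},\qquad|\partial_iR|\le\tau\bar{\mathcal L},\qquad\tau=2^{1-6n}.$$

Given $z$, the posterior mean of a block coordinate is $\partial_i\mathcal L_z/\mathcal L_z$. It differs from $\partial_i\bar{\mathcal L}/\bar{\mathcal L}$ by at most $2\tau/(1-\tau)\le4\tau$.

Observing the background reweights the posterior of the subject by a factor in $[(1-\tau)^m,(1+\tau)^m]$. This changes that posterior by at most $2m\tau$ in total variation, and each coordinate mean by at most $4m\tau$.

The total error is at most $4d^{3/2}\tau\le2^{3-9n/2}\le2^{-n}\sigma$. ∎

Let $H$ be a lower bound on the Hamming distance between regular backgrounds with different labels.

**Lemma 3 (A small change keeps the label).** *Let $x\in G_{f_0}$ have seed $s$. Suppose $\operatorname{dist}(x',G_{f_1})\le\frac12$ and $\|x'-x\|<2a\sqrt H-\frac12$. Then the signs of the subject of $x'$ equal $\mathrm{Enc}(s')$ for a seed with $f_1(s')=f_0(s)$.*

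*Proof.* Take $x''\in G_{f_1}$ within $1/2$ of $x'$, and let $s'$ be its seed. The subjects of $x'$ and $x''$ have the same signs. Since $\|x''-x\|<2a\sqrt H$, the labels of $x''$ and $x$ agree. ∎

### B.2 Proof of Theorem 2

**The codes.** Draw $11n$ independent uniform vectors in $\mathbb F_2^{20n}$. Let $C$ be the span of the first $10n$. For $z\in\{0,1\}^n$, let $t(z)$ be the corresponding combination of the last $n$.

The sum in (2) has expectation at most $2^{-10n}(17/16)^{20n}\le2^{-8n}$. So (2) holds with probability at least $1/2$.

At most $(20e)^n\le2^{6n}$ words have weight below $n$. The probability that some nontrivial combination of the $11n$ vectors has such a weight is at most $2^{11n+6n-20n}<1/2$. Fix vectors that satisfy (2) and have no such combination.

Set $n'=n$, $\mathrm{Enc}(s)=(-1)^{t(s)}$, $t_j=t$ and $m=\lfloor d/(20n)\rfloor-1$. The hypotheses give $40n\le d\le2^n$. Distinct cosets have distance at least $n$, so we may take $H=mn\ge d/60$. Hence $2a\sqrt H\ge\sqrt d/1000$.

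**The instance.** Take $p=p_{\rm id}$, $q=p_\pi$ and $G=G_\pi$ for a permutation $\pi$ of $\{0,1\}^n$. Use the models of Lemma 2, whose uniform error is $2^{-n}\le B^{-3}$. Also $q(G)\ge1-d2^{-n}\ge1-B^{-2}$.

The label is uniform under both laws, so their backgrounds have the same law. This proves (i).

Now choose $\pi$ uniformly. The source and its model are independent of $\pi$, and each target call can be answered with one evaluation of $\pi$. Except with probability $B^{-2}$, the source lies in $G_{\rm id}$, with some seed $s$.

On the event in (ii), Lemma 3 then recovers $\pi^{-1}(s)$. An algorithm with $B$ evaluations and one final guess finds this preimage with probability at most $(B+1)2^{-n}\le2B^{-2}$. The event thus has probability at most $3B^{-2}$ on average over $\pi$, and hence for some fixed $\pi$. ∎

### B.3 Proof of Theorem 3

One-way functions imply universal one-way hash functions [23, 24]. For infinitely many even $n$, these are efficiently samplable and computable functions $g:\{0,1\}^{n+1}\to\{0,1\}^{n/2}$ with the following property. A polynomial-time algorithm that chooses $x$, and then receives a random $g$, finds $x'\ne x$ with $g(x')=g(x)$ only with negligible probability.

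**The instance.** Draw $g$ and a uniform $\omega\in\{0,1\}^n$. For $c\in\{0,1\}$, define
$$f_c(s)=g\big(s,\;c\oplus\langle\omega,s\rangle\big).$$
Let $d=n^t$ for a fixed integer $t>\max(2,2/\gamma)$ and large $n$. Let $\mathrm{Enc}$ repeat each sign $n$ times. Let $C$ be the even-weight code of length $2n$. Its dual has a single nonzero word, of weight $2n$, so (2) holds.

Assign $H=d/n^2-1$ blocks to each of the $n/2$ label bits, with that bit as their parity. Set $p=p_{f_0}$, $q=p_{f_1}$ and $G=G_{f_1}$.

**Efficiency.** Sampling is immediate. At high noise, the model of Lemma 2 treats the subject and each block separately, and each is a mixture of two product laws.

At low noise, $s_*$ is given by the signs of $n$ sums. The model combines the regular branch with seed $s_*$ and the rare branch. In the first, the blocks are independent. In the second, the subject factorizes over seed bits and the background over label bits. Sums over one parity constraint are computed by a two-state recursion. The models can therefore be evaluated to any requested number of bits in polynomial time. This proves (i).

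**The laws are close.** The difference $\Pr_s[f_0(s)=z]-\Pr_s[f_1(s)=z]$ equals
$$2^{-n}\sum_s(-1)^{\langle\omega,s\rangle}\big(\mathbf 1[g(s,0)=z]-\mathbf 1[g(s,1)=z]\big).$$
By orthogonality of characters, its square summed over $z$ has expectation at most $2^{1-n}$ over $\omega$. By Cauchy–Schwarz, the two label laws have expected total variation at most $2^{-n/4}$.

Except with probability $2^{-n/8}$, that distance is at most $2^{-n/8}$. Couple the labels maximally, and use equal backgrounds when they agree. This gives
$$W_1(p,q)\le2n+2\sqrt d\,2^{-n/8}\le3n.$$

**The reduction.** Since $d^\gamma/n^2\to\infty$, we have $3n\,d^{1/2-\gamma}<2a\sqrt H-1/2$ for large $n$.

Choose $s$ and $\omega$ uniformly, and announce $x=(s,\langle\omega,s\rangle)$. After receiving $g$, generate a fully regular source with seed $s$ and run the editor. This source is within total variation $d2^{-n}$ of $p$.

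If $W_1(p,q)\le3n$ and the event in (ii) occurs, Lemma 3 yields $s'$ with $f_1(s')=f_0(s)$. Then $x'=(s',1\oplus\langle\omega,s'\rangle)$ differs from $x$ and satisfies $g(x')=g(x)$. So the event has negligible probability. ∎

## C. Proof of Theorem 4

**Part (i).** Under $\hat P$, the ratio $h_k$ is a martingale. Hence $c_k^+-c_k^-=h_k-1$, and Jensen's inequality gives
$$e_k:=c_k^--(1-h_k)_+=c_k^+-(h_k-1)_+\ge0.$$

The scan reaches index $k$ only if $h_{k+1}<1$, in which case $c_k^->0$. For $k<K$,
$$\begin{aligned}\Pr[S=k,\,Y\in dy]&=\hat P(dy)\,(1-h_K)_+\,\frac{e_k}{c_k^-}\prod_{i=k+1}^{K-1}\frac{(1-h_i)_+}{c_i^-}\\&=e_k\,\hat P_{\le k}(dy_{\le k})\prod_{i=k}^{K-1}\nu_i^-(d\xi_i).\end{aligned}\tag{3}$$
So, given $S=k$ and $Y_{\le k}$, the vectors $(T_i^-)^{-1}\xi_i$ for $i\ge k$ are independent standard Gaussians.

The target increments therefore follow the kernels $\nu_i^+$. These are well defined: $c_k^+\ge e_k>0$ at the first step, and the target path has $h_i>1$ afterwards.

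We claim that
$$\Pr[S<k,\,Y'_{\le k}\in dy]=(h_k-1)_+\,\hat P_{\le k}(dy).\tag{4}$$
Both sides vanish for $k=0$. If (4) holds at $k<K$, adding the marginal of (3) gives
$$\Pr[S\le k,\,Y'_{\le k}\in dy]=c_k^+\,\hat P_{\le k}(dy).$$
Applying the kernel $\nu_k^+$ gives (4) at $k+1$.

The event $S=K$ contributes $\min(1,h_K)\hat P$. Together with (4) at $k=K$, this shows that $Y'$ has law $h_K\hat P=\hat Q$. Integrating (4) gives $\Pr[S<k]=\mathrm{TV}(\hat P_{\le k},\hat Q_{\le k})$. Under any coupling, the paths differ by step $k$ with at least this probability.

**Part (ii).** By Lemma 1, replacing the source path law $P$ with $\hat P$ changes the law of $(Y,Y',S)$ by at most $\alpha$. So $Y'$ is within $2\alpha$ of $Q$, and (1) gives $4\alpha$-faithfulness.

Put $R=\sqrt d+\sqrt{2\log(1/\alpha)}$, so that $\Pr[\|g\|>R]\le\alpha$. Let $k$ be the first index with $\sigma_k\le r/(2R)$, or $k=K$ if there is none.

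If $k=0$, then $S\ge k$ always. Otherwise $\sigma_k\ge r/(4R)$. Under both $P$ and $Q$, the states before $Y_k$ arise from $Y_k$ by the same noising kernel. Also,
$$\mathrm{TV}\big(\mathcal N(x,\sigma^2I),\mathcal N(x',\sigma^2I)\big)\le\frac{\|x-x'\|}{\sqrt{2\pi}\,\sigma}.$$
Averaging over an optimal coupling gives
$$\mathrm{TV}(P_{\le k},Q_{\le k})\le\frac{W_1(p,q)}{\sqrt{2\pi}\,\sigma_k}\le\frac{2R\,W_1(p,q)}r.$$

Suppose first that $Y\sim\hat P$. By (i) and Lemma 1, $\Pr[S<k]\le2RW_1(p,q)/r+2\alpha$. On $\{S\ge k\}$ we have $Y_k=Y'_k$, so
$$\|Y'_K-Y_K\|\le\|Y_K-Y_k\|+\|Y'_K-Y'_k\|.$$
Each term exceeds $r/2$ with probability at most $2\alpha$, by the Gaussian tail bound and Lemma 1. Returning to $Y\sim P$ adds $\alpha$, for a total of $7\alpha$.

**Part (iii).** Every $\psi_k$ lies in $V$, so the maps $T_k^\pm$ leave $V^\perp$ components unchanged. By induction, $Y_k$ and $Y'_k$ have equal $V^\perp$ components. Projecting the last triangle inequality onto $V$ replaces $d$ by $\dim V$ in $R$. ∎

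## D. Proof of Theorem 5

If $\rho<\varepsilon^2$, returning the source is $\varepsilon$-faithful by Markov's inequality. Since $W_1(p,q)\le2\sqrt d$, we may therefore assume $\varepsilon^2\le\rho\le2\sqrt d$.

**Parameters.** Let $\lambda\in[1,d]$, to be chosen proportional to $\log B$. Set
$$\delta=\frac\varepsilon{16},\qquad\ell=\frac\rho\delta,\qquad\Lambda=\frac{e^\lambda}{\delta^2},\qquad\alpha=\frac\delta{26\Lambda}.$$
Use the grid of Section 3 with this $\alpha$. Assume for now that Lemma 1 applies; we check this at the end.

Since $\sigma_0\ge3\ell$ and $\sigma_K\le\ell/\sqrt\lambda$, some $j<K$ has $2\ell/\sqrt\lambda\le\sigma_j\le3\ell/\sqrt\lambda$. Put $s^2=\sigma_j^2-\sigma_K^2\ge\ell^2/\lambda$ and
$$r=\ell+2s\sqrt{d/\delta}\;\le\;7\delta^{-3/2}\sqrt{d/\lambda}\;\rho.\tag{5}$$

### D.1 Reversible proposals

Let $F$ be the kernel that keeps the terminal state of a path and redraws the earlier states by forward noising. A *proposal* from a source path $u$ has three steps. It returns nothing if any test fails.

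1. Draw $u'\sim F(\cdot\mid u)$. Continue with the Metropolis probability
$$\min\Big\{1,\frac{\hat P(u')F(u\mid u')}{\hat P(u)F(u'\mid u)}\Big\}.$$
2. Continue with probability $\min\{1,h_j(u')\}$. Extend $u'_{\le j}$ to a path $v'$ with the target sampler.
3. Draw $v\sim F(\cdot\mid v')$, and return it with the corresponding Metropolis probability for $\hat Q$.

All densities are products of explicit Gaussians, so a proposal costs $O(K)$ calls. Proposals from target paths exchange the two prompts.

Let $\hat{\mathcal E}$ be the subprobability law of $(u,v)$ for $u\sim\hat P$. Steps 1 and 3 are reversible for $\hat P$ and $\hat Q$. Started from $\hat P$, step 2 has the joint law
$$(\hat P_{\le j}\wedge\hat Q_{\le j})(dw)\;\hat P(du'\mid w)\;\hat Q(dv'\mid w),$$
where $w$ is the common prefix. This is symmetric in the two prompts. Hence $\hat{\mathcal E}$ is also the law obtained by proposing from $v\sim\hat Q$. Since $j<K$, it has a density with respect to $\hat P\otimes\hat Q$.

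**Lemma 4 (Proposals contain a near-coupling).** *There is a measure $\hat\Pi\le\Lambda\hat{\mathcal E}$ of mass at least $1-6\delta$, supported on $\{\|u_K-v_K\|\le r\}$, whose marginals are at most $\hat P$ and $\hat Q$.*

*Proof. Step 1: exact path laws.* Define $\mathcal E$ like $\hat{\mathcal E}$, using $P,Q$ in place of $\hat P,\hat Q$. The two Metropolis tests then always pass.

Let $p_k,q_k$ be the densities of $Y_k$ under $P,Q$, and let $\phi$ be the density of $\mathcal N(0,s^2I)$. The density of $\mathcal E$ with respect to $P\otimes Q$ is $J(u_K,v_K)$, where
$$J(x,y)=\int\frac{\phi(z-x)\,\phi(z-y)}{\max\{p_j(z),q_j(z)\}}\,dz.$$

Couple $x\sim p_K$ and $y\sim q_K$ with $\mathbb E\|x-y\|\le\rho$. Put $z=x+sg$. Given $z$, draw $x'$ independently from the density $p_K(x')\phi(z-x')/p_j(z)$. Then $x'\sim p_K$. Consider the five conditions
$$\|x-y\|\le\ell,\qquad\phi(z-x)\le\frac{e^\lambda}\delta\phi(z-y),\qquad q_j(z)\le\frac{p_j(z)}\delta,$$
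$$\|z-x\|\le s\sqrt{d/\delta},\qquad\|z-x'\|\le s\sqrt{d/\delta}.$$
Each condition other than the second fails with probability at most $\delta$, by Markov's inequality. Given the first, with probability at least $1-\delta$,
$$\log\frac{\phi(z-x)}{\phi(z-y)}=\frac{\|x-y\|^2}{2s^2}+\frac{\langle g,x-y\rangle}s\le\frac\lambda2+\sqrt{2\lambda\log(1/\delta)}\le\lambda+\log\frac1\delta.$$

So all five hold with probability at least $1-5\delta$. On this event, $\|x'-y\|\le r$, and the law of $(x',y)$ has density at most
$$\int_{\{q_j\le p_j/\delta\}}\frac{p_K(x')\phi(z-x')}{p_j(z)}\cdot\frac{e^\lambda}\delta\,q_K(y)\phi(z-y)\,dz\;\le\;\Lambda J(x',y)\,p_K(x')q_K(y).$$
Attach independent forward paths to $x'$ and $y$. This gives a measure $\Pi\le\Lambda\mathcal E$ of mass at least $1-5\delta$, with marginals at most $P$ and $Q$.

*Step 2: sampler laws.* We show that $\|\mathcal E-\hat{\mathcal E}\|_1\le24\alpha$. Telescope over the initial law and the three kernels, keeping exact objects before the one being changed. The input laws of the kernels are then $P$, $P$, and a measure at most $Q$. The initial law contributes $2\alpha$.

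For the first kernel, the joint law from $\hat P$ is the minimum of $\hat P\otimes F$ and its transpose. Each is within $2\alpha$ of the symmetric measure $P\otimes F$, so their minimum is within $4\alpha$. Changing the input law to $P$ adds $2\alpha$. This kernel contributes $6\alpha$, and so does the third.

For the second kernel,
$$\|P_{\le j}\wedge Q_{\le j}-\hat P_{\le j}\wedge\hat Q_{\le j}\|_1\le4\alpha,\qquad\int\|Q(\cdot\mid w)-\hat Q(\cdot\mid w)\|_1\,Q_{\le j}(dw)\le4\alpha.$$
Changing the input law adds $2\alpha$, so this kernel contributes $10\alpha$. The total is $24\alpha$.

Finally, multiply $\Pi\wedge\Lambda\hat{\mathcal E}$ by
$$\min\Big\{1,\frac{d\hat P}{dP}(u)\Big\}\min\Big\{1,\frac{d\hat Q}{dQ}(v)\Big\}$$
to obtain $\hat\Pi$. Its marginals are at most $\hat P$ and $\hat Q$. The mass lost from $\Pi$ is at most $24\Lambda\alpha+2\alpha\le\delta$. ∎

### D.2 A graph with a nearly perfect matching

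Let $\kappa$ be the density of $\hat{\mathcal E}$ with respect to $\hat P\otimes\hat Q$, set to zero where $\|u_K-v_K\|>r$. Its integral in either variable is at most $1$. Let $\varpi\le\Lambda\kappa$ be the density of $\hat\Pi$. Put $\Delta=\Lambda/\delta^2$ and $D=\lceil\Delta/\delta\rceil$.

For the analysis only, take $N$ source vertices and $N$ target vertices. Mark them independently with paths from $\hat P$ and $\hat Q$. Join each source–target pair independently with probability $\min\{1,\Delta\kappa(u,v)/N\}$.

Give each edge the weight $\varpi/(\Delta\kappa)\le\delta^2$. By monotone convergence, the expected total weight is at least $(1-6\delta-o(1))N$ as $N\to\infty$.

Given its mark, the total weight at a vertex is a sum of independent terms in $[0,\delta^2]$ whose means sum to at most $1$. Its variance is at most $\delta^2$, so its expected excess over $1$ is at most $\delta$. Removing all excess costs at most $2\delta N$ in expectation and leaves a fractional matching.

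Next, delete all edges at vertices of degree above $D$. Each expected degree is at most $\Delta$, so this costs at most another $2\delta N$. The bipartite matching polytope is integral. The pruned graph therefore has a matching of expected size at least $(1-10\delta-o(1))N$.

We use the following published result.

**Local matching theorem [18].** *For each $\delta>0$ there are a constant $C(\delta)$ and a randomized rule with these properties. On a graph with vertex set $\mathcal V$ and degrees at most $D$, where $D\ge2$, the rule defines a matching of at least $1-\delta$ times the maximum size. It uses independent uniform priorities on short paths, and decides whether an edge is matched by reading adjacency lists outward from that edge. The expected number of lists read, summed over all edges, is at most $|\mathcal V|D^{C(\delta)}$.*

Apply the rule to the pruned graph, with adjacency lists in uniformly random order. Discard every edge whose decision needs more than $2D^{C(\delta)}/\delta$ reads. By Markov's inequality, this discards at most $\delta N$ edges in expectation. The remaining matching has expected size at least $(1-12\delta-o(1))N$.

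A list of the pruned graph is determined by at most $D+1$ original lists. So the partner of any vertex can be found by reading at most $T$ original lists, where $T\le e^{C_1\lambda}$ and $C_1$ depends only on $\delta$.

The source vertices are exchangeable, and each target vertex is used at most once. For every set $\mathcal A$ of paths, it follows that
$$\Pr[\text{source vertex }1\text{ has a partner with mark in }\mathcal A]\le\hat Q(\mathcal A).\tag{6}$$
Also, vertex $1$ has a partner with probability at least $1-12\delta-o(1)$.

### D.3 The editor

**The limiting tree.** Start from a root marked by a source path. To generate the children of a vertex, run $\mathrm{Poisson}(\Delta)$ independent proposals from its mark. Keep the returned paths whose terminal states are within $r$ of its own.

By Supp. D.1, the children of a source vertex $u$ form a Poisson process of intensity $\Delta\kappa(u,v)\hat Q(dv)$. The children of a target vertex $v$ have intensity $\Delta\kappa(u,v)\hat P(du)$.

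With root law $\hat P$, this tree is the limit in total variation of the marked neighborhood of vertex $1$, to any fixed depth. To see this, fix a finite rooted tree. The density of its marks under breadth-first search is a product of four factors:

- The number of vertex choices, asymptotic to $N^{\#\text{edges}}$ divided by the factorials of the numbers of children.
- One factor $\min\{1,\Delta\kappa/N\}$ for each edge.
- The probability of no extra edge at an expanded vertex within the tree, which tends to $1$.
- The probability that no outside vertex is adjacent to an expanded vertex. By dominated convergence, this tends to $e^{-I}$, where $I$ is the total intensity at the expanded vertices.

The product converges pointwise to the density of the branching process. Scheffé's lemma gives convergence in total variation.

The truncated rule explores a depth independent of $N$. On the tree, it therefore satisfies (6) and finds a partner with probability at least $1-12\delta$.

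**Definition of the editor.** Mark the root with the forward path $u$ of $X^{\rm src}$. Run the truncated rule, generating and storing children and priorities when they are first needed. Abort if more than $\Delta T/\delta$ proposals are required. If the rule finds a partner $v$, return $X^{\rm src}+v_K-u_K$. Otherwise return $X^{\rm src}$.

**Faithfulness.** The expected number of proposals is at most $\Delta T$, so the abort probability is at most $\delta$. With root law $\hat P$, the returned partner has a subprobability law that is at most $\hat Q$ and has mass at least $1-13\delta$.

Let $Z=v_K$ if a partner is returned, and $Z=u_K$ otherwise. By Lemma 1, with the actual root law $P$, the vector $Z$ is within $13\delta+2\alpha$ of the terminal state of $Q$. Since $13\delta+4\alpha\le\varepsilon$, the editor is $\varepsilon$-faithful by (1). Its change is at most $r$ on every run.

**Budget.** We have $K\le6dL^2/\alpha^2$ and $L=O_\delta(\lambda+\log d)$. The number of calls is therefore
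$$O(K\Delta T/\delta)\le d\log^2(2d)\,e^{C_2\lambda},$$
where $C_2\ge1$ depends only on $\varepsilon$.

Choose $\lambda=(\log B)/(4C_2)$. If $C_\varepsilon$ is large and $C_\varepsilon d^2\le B\le e^d$, then $1\le\lambda\le d$ and the number of calls is at most $B$. Also $\sqrt L/\alpha\le K\le B$, so models of error $1/B$ satisfy Lemma 1. By (5), the change is at most $C_\varepsilon\sqrt{d/\log B}\,\rho$, after enlarging $C_\varepsilon$. ∎

## E. Proof of Theorem 1

The upper bound is Theorem 5. It holds for every $W_s$ because $W_1\le W_s$.

For the lower bound, give the editor $\rho=9\sqrt n$ and apply Theorem 2. By part (i), this $\rho$ bounds every $W_s(p,q)$. An $\varepsilon$-faithful editor lands within $1/2$ of $G$ with probability at least $3/4-B^{-2}$, which exceeds $3B^{-2}$. By part (ii), its factor $A$ must satisfy
$$9\sqrt n\,A\ge\frac{\sqrt d}{1000}-1.$$
For a small enough universal $c$, the condition $3\le B\le e^{cd}$ forces $\sqrt d\ge2000$ and $B\le2^{d/160}$. Since $n\le4\log_2B$, we obtain $A\ge c\sqrt{d/\log B}$. ∎
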